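# Convergence of ControlSynth Neural ODEs: A Short Proof by Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** ControlSynth Neural ODEs (CSODEs) are continuous-time networks built from a linear term, several subnetworks, and a control term. Mei, Zheng, and Li certify their convergence with two groups of linear matrix inequalities (LMIs), one for boundedness and one for the decay of errors. We give an elementary proof that uses only the second group. Boundedness follows by averaging the error Lyapunov function with a rescaled copy of itself, so the first group and its input-to-state stability analysis can be removed. We also show that the published statement is false for general weight matrices, because its proof relies on a sign condition that its LMIs do not guarantee. We prove the theorem whenever that condition holds, and give LMIs that enforce it for arbitrary weights.

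## 1 Introduction

Neural ODEs [2] describe a dynamical system by a trained vector field. When such a model is driven by an input, one would like all its trajectories to approach one bounded response, whatever their initial states. This property is called convergence. Theorem 1 of Mei, Zheng, and Li [1] gives LMI conditions for the convergence of CSODEs.

The proof in [1] has two halves, each with its own Lyapunov function and block matrix inequality. The first classifies the activations by growth and obtains boundedness through Finsler's lemma and the characterization of input-to-state stability (ISS) in [5]. The second establishes an output stability property of the error system. The solution bounded on the whole time axis is not constructed there.

Our main contribution is a proof in which the first half is unnecessary. It uses one block inequality, convexity, and compactness. It invokes no stability theorem, and it constructs the bounded solution. Because a whole group of hypotheses disappears, it also certifies more networks.

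The published statement needs a correction: Section 5 gives a tanh network with orthogonal weights that satisfies all the printed hypotheses and has three equilibria. The last step of the proof in [1] takes a certain remainder to be positive, and in that example it is not. Our theorem covers every case in which this step is valid. For positive diagonal weights, it contains the printed theorem without any correction.

## 2 The ControlSynth Model

A CSODE is a system

$$\dot x=A_0x+\sum_{j=1}^M A_jf_j(W_jx)+g(u(t)),\qquad x\in\mathbb R^n,\tag{1}$$

where $W_j\in\mathbb R^{k_j\times n}$ and each $f_j$ acts componentwise. Put $k=\sum_jk_j$ and $A=[A_1\ \cdots\ A_M]$. Stack the $W_j$ into $W\in\mathbb R^{k\times n}$, with rows $w_1,\dots,w_k$, and list the scalar activations as $\sigma_1,\dots,\sigma_k$. Then (1) reads

$$\dot x=A_0x+A\phi(x)+d(t),\qquad \phi(x)=\big(\sigma_a(w_ax)\big)_{a=1}^k,\quad d=g\circ u.\tag{2}$$

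The forcing $d$ is measurable and essentially bounded on $\mathbb R$, as the ISS estimate in [1] also requires.

## 3 Related Work

**Persidskii Systems.** The two-part scheme of [1] goes back to Mei, Efimov, Ushirobira, and Aleksandrov [4], and its boundedness half to Efimov and Aleksandrov [3]. These are the closest earlier arguments. We take from [1] the matrix $\tilde Q$ below and the error Lyapunov function, which has the classical Lur'e–Postnikov form. Step 1 of our proof is their S-procedure computation in stacked notation.

**Convergence and Incremental Stability.** Obtaining a bounded solution by sending the initial time to $-\infty$ is an idea from the work of Demidovich and Yakubovich; see [6, 7]. Step 3 is a direct version of that argument. Incremental stability alone does not imply convergence [7], so boundedness has to be proved.

**Contraction and Lur'e Systems.** Dividing a segment into short increments is familiar from contraction analysis [8]. Other criteria for networks and forced Lur'e systems use contraction at an exponential rate [10] or passivity [9]. We know of no earlier use of the averaging argument in Step 2, and no earlier observation that the first LMI group of [1] is superfluous.

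## 4 Theoretical Results: Convergence from the Error Inequality

We use the convergence notion and the assumptions of [1].

**Definition 1.** System (1) is *convergent* if, for each input, exactly one solution is defined and bounded on $\mathbb R$, and that solution is globally asymptotically stable.

**Assumption 1.** Each activation satisfies $s\,\sigma_a(s)>0$ for $s\ne0$.

**Assumption 2.** Each $\sigma_a$ is continuous and strictly increasing.

In particular, $\phi(0)=0$. The difference $\xi=y-x$ of two solutions with a common input satisfies

$$\dot\xi=A_0\xi+Ap(x,\xi),\qquad p(x,\xi)=\phi(x+\xi)-\phi(x).\tag{3}$$

**Assumption 3.** There are diagonal matrices $S_i,H_i$ $(i=0,1,2)$ and matrices $S_3,H_3$, all of size $k\times k$, such that

$$\begin{aligned}
\|p\|^2&\le v^\top S_0v+2v^\top(S_1p+S_2q)+2p^\top S_3q,\\
\|q\|^2&\le v^\top H_0v+2v^\top(H_1p+H_2q)+2p^\top H_3q
\end{aligned}$$

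for all $x,\xi\in\mathbb R^n$, where $v=W\xi$, $p=p(x,\xi)$, and $q=\phi(\xi)$.

This follows from Assumption 3 of [1] by summing over the subnetworks (Appendix A.1).

**Convergence Conditions.** The unknowns are symmetric $n\times n$ matrices $\tilde P\ge0$ and $\tilde\Xi$, diagonal $k\times k$ matrices $\tilde\Lambda\ge0$, $\Gamma$, $\Omega$, a $k\times k$ matrix $\tilde\Upsilon$, and scalars $\gamma,\theta>0$. The error inequality of [1] is

$$\tilde Q=\begin{bmatrix}
A_0^\top\tilde P+\tilde PA_0+\tilde\Xi&\tilde PA+W^\top\Gamma&A_0^\top W^\top\tilde\Lambda+W^\top\Omega\\
*&-\gamma I&A^\top W^\top\tilde\Lambda+\tilde\Upsilon\\
*&*&-\theta I
\end{bmatrix}\le0.\tag{4}$$

Define the slack matrices

$$\begin{aligned}
E_0&=\tilde\Xi-W^\top(\gamma S_0+\theta H_0)W,&\qquad E_1&=\Gamma-\gamma S_1-\theta H_1,\\
E_2&=\Omega-\gamma S_2-\theta H_2,& E_3&=\tilde\Upsilon-\gamma S_3-\theta H_3.
\end{aligned}$$

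With $v,p,q$ as in Assumption 3, the last step of the proof in [1] rests on the sign condition

$$R(x,\xi):=\xi^\top E_0\xi+2v^\top(E_1p+E_2q)+2p^\top E_3q>0\quad\text{for all }x\text{ and all }\xi\ne0.\tag{5}$$

For weights of any shape, (5) follows from the LMIs

$$\begin{gathered}
E_0,E_1,E_2\ge0,\qquad (E_3)_{ab}\,(w_a^\top w_b+w_b^\top w_a)\ge0\quad\text{for all }a,b,\\
E_0+W^\top\Big(E_1+E_2+\tfrac12(E_3+E_3^\top)\Big)W>0.
\end{gathered}\tag{6}$$

When the $W_j$ are positive diagonal matrices, the conditions printed in [1] imply (6). Both implications are proved in Appendix A.2.

**Theorem 1.** *Suppose that Assumptions 1–3 and the inequality (4) hold. Suppose also that the LMIs (6) hold, or merely that (5) holds. If system (1) is forward complete, then it is convergent.*

The proof is in Appendix B.2. It uses neither the first LMI group of [1] nor the further requirement there that $\tilde P+\sum_j\tilde\Lambda^j$ be positive definite.

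The idea is that rescaling the state by $1/N$ divides the forcing by $N$. Boundedness therefore follows from any rate of energy decrease that survives as $N\to\infty$. The block $-\theta I$ in (4) supplies such a rate through strict convexity.

## 5 Examples

**The First LMI Group Is a Real Restriction.** Consider $\dot x=-2x+\tanh x+d(t)$. Take $S_0=H_0=\tilde P=\gamma=\theta=1$ and $\tilde\Xi=3$, with all other multipliers zero. The quadratic form of $\tilde Q$ is $-(\xi-p)^2-q^2$, and $E_0=1$, so Theorem 1 applies.

The first group of [1], recalled in Appendix A.1, is infeasible for this network. Its entry $Q_{2,2}=2\Lambda^1+\Xi^1$ must vanish, and hence so must $Q_{1,2}=P+\Upsilon_{0,1}$. This contradicts $P+\Lambda^1>0$.

**The Printed Statement Fails for General Weights.** Let $n=M=2$ and $g=0$, let all activations be $\tanh$, and set

$$W_1=-W_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad
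A_0=\begin{bmatrix}-2&0\\0&-\frac32\end{bmatrix},\quad
A_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\quad
A_2=\begin{bmatrix}0&0\\-1&0\end{bmatrix}.$$

The resulting system is

$$\dot x_1=-2x_1-\tanh x_1,\qquad \dot x_2=-\tfrac32x_2+2\tanh x_2.$$

It is forward complete and has three equilibria, so it is not convergent. Appendix A.3 verifies that it satisfies all the hypotheses of [1, Theorem 1].

## 6 Conclusion

The inequality that makes CSODE trajectories approach one another also keeps them bounded under every bounded forcing. The convergence theorem thus needs only one block inequality with its sign condition, and no ISS theory.

**Limitations and Future Work.** The constants in the proof come from compactness, so it gives no explicit convergence rate. The LMIs (6) allow cross slack only between neurons with linearly dependent weight rows. Any sharper test for (5) could be used in Theorem 1 without changing the proof.

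## Appendix A: Technical Details for Sections 4 and 5

### A.1 The Published Matrix Inequalities

The multipliers of [1] are indexed by subnetwork. Our matrices $S_i,H_i$ $(i\le2)$, $\tilde\Lambda$, $\Gamma$, $\Omega$ have the diagonal blocks $S_i^j,H_i^j,\tilde\Lambda^j,\Gamma_j,\Omega_j$, and $\tilde\Xi=\tilde\Xi^0$. The $(j,r)$ block of $\tilde\Upsilon$ is $W_j^\top W_j\tilde\Upsilon_{j,r}W_r^\top W_r$. The matrices $S_3,H_3$ are formed in the same way from $S_3^{j,r},H_3^{j,r}$.

Write $E_1^j,E_2^j$ for the blocks of $E_1,E_2$, and let $E_3^{j,r}$ be the diagonal matrix $\tilde\Upsilon_{j,r}-\gamma S_3^{j,r}-\theta H_3^{j,r}$. The second LMI group of [1] consists of (4), the condition $\tilde P+\sum_j\tilde\Lambda^j>0$, and

$$E_0,\ E_1^j,\ E_2^j,\ E_3^{j,r}\ge0,\qquad E_0+\sum_j(E_1^j+E_2^j)+\sum_{j,r}E_3^{j,r}>0.\tag{7}$$

These sums presuppose $k_j=n$. In $E_0$ we have placed the factors $W_j$ inside the sum over $j$, since the printed formula leaves that index free. The printed $\tilde Q$ also has $P$ where its proof needs $\tilde P$. Theorem 1 covers both readings, because it asks only that this matrix be positive semidefinite.

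We need the first group only for the examples. For tanh activations, it asks for a symmetric $P\ge0$, nonnegative diagonal multipliers, and $\Phi>0$ such that

$$P+\sum_j\Lambda^j>0,\qquad \Xi^0+\sum_j\Upsilon_{0,j}>0,\qquad Q\le0.$$

Here $Q$ is the matrix of the following form in $(x,z_1,\dots,z_M,d)$:

$$\begin{aligned}
&2\Big(Px+\sum_jW_j^\top\Lambda^jz_j\Big)^{\!\top}\Big(A_0x+\sum_jA_jz_j+d\Big)+x^\top\Xi^0x-d^\top\Phi d\\
&\quad+\sum_j\big(z_j^\top\Xi^jz_j+2x^\top W_j^\top\Upsilon_{0,j}z_j\big)+2\sum_{1\le s<r}z_s^\top W_s^\top W_s\Upsilon_{s,r}W_r^\top W_rz_r.
\end{aligned}$$

### A.2 The Sign Condition

*Proof that (6) implies (5).* By Assumptions 1 and 2, the numbers $v_a,p_a,q_a$ have the same sign, zero included. The summands of $R$ therefore have the signs of

$$\xi^\top E_0\xi,\qquad (E_1)_{aa}v_a^2,\qquad (E_2)_{aa}v_a^2,\qquad (E_3)_{ab}v_av_b.$$

The first line of (6) makes all these numbers nonnegative. The second makes their sum positive for $\xi\neq0$. Hence $R>0$. ∎

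*Proof that (7) implies (6) for positive diagonal $W_j$.* The entries of $E_3$ are then nonnegative. They vanish unless $w_a$ and $w_b$ are positive multiples of the same coordinate row, which gives the first line of (6). The strict inequalities in (6) and (7) concern diagonal matrices. Their corresponding entries are sums of the same nonnegative numbers, taken with positive coefficients, so one is positive exactly when the other is. ∎

### A.3 Verification of the Counterexample

Let $D_1=\operatorname{diag}(1,0)$ and $D_2=\operatorname{diag}(0,1)$. All multipliers not listed below are zero.

*Assumptions.* The increment

$$\delta=\tanh(s+v)-\tanh s=\tanh v\,\big(1-\tanh s\,\tanh(s+v)\big)$$

satisfies $|\delta|\le\min\{|v|,2|\tanh v|\}$. Thus $\delta^2\le v^2$ and $\delta^2\le2v\tanh v$. Also $\tanh^2v\le v\tanh v\le v^2$. The assumptions of [1] therefore hold with $S_0^j=H_0^j=D_2$, $S_2^j=D_1$, and $H_2^j=\frac12D_1$.

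*First group.* Take $P=\Xi^0=D_1$, $\Lambda^1=D_2$, $\Upsilon_{0,1}=3D_2$, and $\Phi=I$. Both strict inequalities hold. If $\alpha$ is the second component of $z_1$, the form of $Q$ is

$$-3x_1^2-2\alpha^2+2(x_1+\alpha)d_1-\|d\|^2\le-3x_1^2-2\alpha^2+(x_1+\alpha)^2\le0.$$

*Second group.* Take $\gamma=\theta=1$ and

$$\begin{gathered}
\tilde P=P,\quad\tilde\Xi^0=4D_1,\quad\tilde\Lambda^1=I,\quad\tilde\Lambda^2=D_1,\quad\Gamma_1=D_2,\\
\Omega_1=\tfrac32D_1+2D_2,\quad\Omega_2=\tfrac32D_1,\quad\tilde\Upsilon_{1,1}=D_2,\quad\tilde\Upsilon_{1,2}=\tilde\Upsilon_{2,1}=D_1.
\end{gathered}$$

Then $\tilde P+\sum_j\tilde\Lambda^j>0$. The first block row of $\tilde Q$ vanishes, and its $(2,3)$ block is $\operatorname{diag}(D_1,D_1)$, so $\tilde Q\le0$. The only nonzero slacks are $E_1^1=E_3^{1,1}=D_2$, $E_2^1=2D_2$, and $E_3^{1,2}=E_3^{2,1}=D_1$. Hence (7) holds.

Nevertheless, $R\big(0,(0,s)\big)=-4\tanh^2s$, so (5) fails.

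## Appendix B: Notation and Proof

### B.1 Notation and Definitions

The norm $\|\cdot\|$ is Euclidean, and $\|d\|_\infty$ is the essential supremum of $\|d(t)\|$. Matrix inequalities refer to the semidefinite order. Solutions are locally absolutely continuous, and statements about their derivatives hold almost everywhere. The system is *forward complete* if every input and initial state determine a unique solution for all later times. By shifting the input, the initial time may be arbitrary.

### B.2 Proof of Theorem 1

By Appendix A.2, we may assume (5).

**Step 1: Errors decrease.** For independent variables $\xi\in\mathbb R^n$ and $p,q\in\mathbb R^k$, put

$$h(\xi,p,q)=\gamma\|p\|^2+\theta\|q\|^2-\xi^\top\tilde\Xi\xi-2(W\xi)^\top(\Gamma p+\Omega q)-2p^\top\tilde\Upsilon q.$$

This quadratic form is strictly convex in $p$ and, separately, in $q$. Written as a quadratic form, (4) says that

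$$2(\tilde P\xi+W^\top\tilde\Lambda q)^\top(A_0\xi+Ap)\le h(\xi,p,q)\qquad\text{for all }\xi,p,q.\tag{8}$$

Adding the inequalities of Assumption 3 with weights $\gamma$ and $\theta$ gives

$$h\big(\xi,p(x,\xi),\phi(\xi)\big)\le-R(x,\xi)<0\qquad(\xi\ne0).\tag{9}$$

The function

$$V(\xi)=\xi^\top\tilde P\xi+2\sum_{a=1}^k\tilde\Lambda_{aa}\int_0^{w_a\xi}\sigma_a(s)\,ds$$

is convex, nonnegative, and $C^1$, with $\nabla V(\xi)=2(\tilde P\xi+W^\top\tilde\Lambda\phi(\xi))$. By (8) and (9),

$$\nabla V(\xi)^\top\big(A_0\xi+Ap(x,\xi)\big)<0\qquad(\xi\ne0).\tag{10}$$

In particular, $\nabla V$ vanishes only at $0$, so $V(\xi)>0=V(0)$ for $\xi\neq0$. Convexity gives $V(\xi)\ge\|\xi\|\min_{\|e\|=1}V(e)$ for $\|\xi\|\ge1$. The sublevel sets of $V$ are therefore compact, and they shrink to $\{0\}$ as the level tends to zero.

**Step 2: All solutions starting at the origin stay in one ball.** For an integer $N\ge1$, define

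$$\phi_N(\xi)=\frac{\phi(N\xi)}N,\qquad V_N(\xi)=\frac12\Big(V(\xi)+\frac{V(N\xi)}{N^2}\Big).$$

Then $\nabla V_N(\xi)=G(\xi,\phi_N(\xi))$, where $G(\xi,p)=2\tilde P\xi+W^\top\tilde\Lambda\,(p+\phi(\xi))$. Consider the following set, which does not depend on $N$:

$$K=\big\{(\xi,p):\ V(\xi)\le2,\quad\xi^\top G(\xi,p)\ge1,\quad h(\xi,p,\phi(\xi))\le0,\quad h(\xi,p,p)\le0\big\}.$$

It is closed. The first condition bounds $\xi$, and the third then bounds $p$ because $\gamma>0$. So $K$ is compact. The second condition excludes $\xi=0$.

At every point of $K$,

$$h\Big(\xi,p,\frac{p+\phi(\xi)}2\Big)<0.$$

If $p=\phi(\xi)$, this is (9) with $x=0$. Otherwise it follows from the last two conditions of $K$ and strict convexity in $q$. By compactness, there are $\eta,L>0$ such that on $K$ the left side is at most $-\eta$ and $\|G\|\le L$.

If $V_N(\xi)=1$, then $(\xi,\phi_N(\xi))\in K$. We check the four conditions in order:

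1. We have $V\le2V_N$.
2. Convexity of $V_N$ gives $\xi^\top\nabla V_N(\xi)\ge V_N(\xi)-V_N(0)=1$.
3. Telescoping gives $\phi_N(\xi)=\frac1N\sum_{i=0}^{N-1}p(i\xi,\xi)$. Apply (9) and convexity of $h$ in $p$.
4. Apply (9) at the pair $(0,N\xi)$ and divide by $N^2$.

Fix $N>L\|d\|_\infty/\eta$. If $x$ solves (2), then $\xi=x/N$ solves $\dot\xi=A_0\xi+A\phi_N(\xi)+d/N$. Using (8) with $p=\phi_N(\xi)$ and $q=\frac12(p+\phi(\xi))$, we get

$$\frac{d}{dt}V_N(\xi)\le h\Big(\xi,\phi_N(\xi),\frac{\phi_N(\xi)+\phi(\xi)}2\Big)+\frac{\|\nabla V_N(\xi)\|\,\|d\|_\infty}N.$$

The right side is continuous in $\xi$, and on $\{V_N=1\}$ it is at most $-\eta+L\|d\|_\infty/N<0$. Hence $V_N(\xi(t))$ is strictly decreasing near any time at which it equals $1$, and cannot reach $1$ from below. Every solution starting at the origin, at any initial time, thus satisfies $V(x(t)/N)\le2$ from then on. All these solutions stay in one ball $\|x\|\le\rho_0$.

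**Step 3: Existence, stability, and uniqueness.** For any two solutions $x,y$, the quantity $V(y-x)$ is nonincreasing, by (3) and (10). Given $\rho>0$ and $0<\varepsilon<c$, the left side of (10) is at most some $-\mu<0$ on the compact set $\{\|x\|\le\rho,\ \varepsilon\le V(\xi)\le c\}$. Integration gives, for every initial time $s$,

$$\sup_{t\ge s}\|x(t)\|\le\rho,\quad V(y(s)-x(s))\le c\quad\Longrightarrow\quad V(y(t)-x(t))\le\varepsilon\ \text{ for }t\ge s+c/\mu.\tag{11}$$

Let $x_i$ be the solution with $x_i(-i)=0$. By Step 2, we may apply (11) to $x_i$ and any $x_l$ with $l\ge i$, taking $s=-i$, $\rho=\rho_0$, and $c=\max_{\|\xi\|\le2\rho_0}V(\xi)$. This shows that $(x_i)$ is uniformly Cauchy on each half-line $[t_0,\infty)$. Its limit $x^*$ is bounded by $\rho_0$ on $\mathbb R$. Passing to the limit in the integral form of (2) shows that $x^*$ is a solution.

Since $V(y-x^*)$ is nonincreasing, $x^*$ is stable. By (11), it attracts every solution. Finally, let $y$ be any solution bounded on $\mathbb R$. Then (11) applies to $x^*$ and $y$ with one value of $c$ for all $s$. Letting $s\to-\infty$ and then $\varepsilon\to0$ gives $y=x^*$. ∎
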